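# The Price of Adam in Muon: Logarithmic without the Clamp, Polynomial with It

Claude

*Autonomous unpublished manuscript*

## Abstract

Under spectral-norm smoothness, the iteration complexity of Muon does not depend on the size of the weight matrix. NAMO and NAMO-D multiply Muon's update by Adam-type signal-to-noise ratios, one per matrix or one per column. NAMO-D also clamps its ratios toward their mean as a safeguard. We ask how much of Muon's independence of dimension survives, and whether the safeguard protects it.

For $m\times n$ matrices with $r=\min\{m,n\}$, exact gradients and fixed momentum coefficients, we prove matching upper and lower bounds. NAMO is slower than Muon by a worst-case factor of order $\log r$, where the previous bound was $r$. Without any clamp, NAMO-D is slower by a factor of order $\log^2 r$. With the clamp, the factor is of order $n$ for a small stabilizer and $\sqrt n$ for the best one. The safeguard is therefore the source of the polynomial cost. Anchoring the clamp at the largest ratio keeps the same condition-number bound and reduces the factor to $\log r$. We also give a stochastic guarantee without clamping that matches Muon's up to logarithms.

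## 1 Introduction

An optimizer meant for wide networks should have guarantees that remain useful as the layers grow. Muon (Jordan et al., 2024) has this property. It moves a weight matrix along the polar factor of its momentum. If the loss is $L$-smooth in the spectral norm and has initial gap $\Delta$, then Muon with exact gradients finds a gradient of nuclear norm at most $\delta$ in $\mathcal O(L\Delta/\delta^2)$ iterations, in every dimension (Kovalev, 2025; Shen et al., 2025).

Adam (Kingma and Ba, 2015) controls the length of its steps by dividing a first moment estimate by the square root of a second. Zhang, Liu and Schaeffer (2026) combine this mechanism with Muon. Their method NAMO forms one ratio from Frobenius norms. Their method NAMO-D forms a ratio for each column, that is, for each neuron. These ratios can be arbitrarily far apart, so NAMO-D confines them to an interval around their mean. Its analysis relies on the resulting bound on the condition number, and becomes vacuous when the clamp is removed.

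This paper asks what the ratios and the clamp each cost as the layer grows. One might expect neuron-wise scaling to be expensive and the clamp to limit the expense. We show that the ratios cost only logarithms, even when the scaling matrix is singular, while the clamp costs a power of the width.

### 1.1 Related work

The closest work is Zhang, Liu and Schaeffer (2026). The explicit estimate in their Appendix B gives $\mathcal O(rL\Delta/\delta^2)$ iterations for NAMO. Their Appendix D states a width-independent Frobenius-norm estimate for NAMO-D. Section 3.2 shows that this estimate needs a width factor, although its order in the number of iterations is unaffected.

Zhang and Lin (2026) determine the dimension dependence of another neuron-wise method, NorMuon (Li et al., 2025), which normalizes the rows of the polar factor. Its complexity has order $mL\Delta/\delta^2$. Our upper bounds show that NAMO-D's ratios avoid this polynomial loss. DGA-Muon (Zhang and Yu, 2026) scales the polar factor using raw-gradient second moments and clips the scales around their median. Xie, Mohamadi and Li (2024) analyze blockwise Adam, without orthogonalization, under a blockwise smoothness assumption.

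Our lower bounds prescribe the gradients first and then interpolate a loss, following Cartis, Gould and Toint (2010). Zhang and Lin (2026) also use losses whose gradient is constant along the iterates. Periodic gradient spikes appear in the counterexample to Adam of Reddi, Kale and Kumar (2018). Here the spikes are negligible in the nuclear norm but dominate every column norm.

### 1.2 Contributions and Organization

The table gives the tight order of the worst-case iteration count, in units of $L\Delta/\delta^2$. The learning rate is an optimally tuned constant, and $\ell=1+\ln r$.

| Method | Factor |
|---|---|
| Muon (known) | $1$ |
| NAMO | $\ell$ |
| NAMO-D without the clamp | $\ell^2$ |
| NAMO-D, fixed clamp parameter $c$, small stabilizer | $n$ |
| NAMO-D, fixed clamp parameter $c$, best stabilizer | $\sqrt n$ |
| Clamp anchored at the largest ratio, any $c\in[0,1]$ | $\ell\min\{\ell,c^{-2}\}$ |

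Two facts drive the logarithmic upper bounds. First, an Adam ratio can stay small only while its second moment decays geometrically toward the level of the stabilizer (Lemma 7). Every column that matters therefore takes a substantial step once in $\mathcal O(\ell)$ iterations. Second, the columns need not take these steps simultaneously. Even when they use different polar factors, they recover a constant fraction of the nuclear norm, up to the total variation of the momentum (Lemma 8).

Section 2 defines the methods. Section 3 states the results with proof sketches, and Section 4 concludes. Appendices A–D contain the full proofs.

## 2 Optimization Algorithms: NAMO, NAMO-D and a Floored Variant

We minimize a differentiable loss $\mathcal L:\mathbb R^{m\times n}\to\mathbb R$, starting from $\Theta_0=0$. The spectral, nuclear and Frobenius norms are $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_F$. Column $j$ of $M$ is $M^j$, with Euclidean norm $\|M^j\|$. We write $g_t=\nabla\mathcal L(\Theta_{t-1})$.

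**Assumption 1.** We have $\mathcal L(0)-\inf\mathcal L\le\Delta$, and $\mathcal L$ is $L$-smooth in the sense that
$$\|\nabla\mathcal L(\Theta)-\nabla\mathcal L(\Theta')\|_*\le L\|\Theta-\Theta'\|_2\quad\text{for all }\Theta,\Theta'.$$

**Assumption 2.** With batch size $b$, the gradient estimate $G_t$ satisfies $\mathbb E\|G_t-g_t\|_F^2\le\sigma^2/b$.

If $M=U\Sigma V^T$ is the SVD restricted to nonzero singular values, set $\operatorname{Orth}(M)=UV^T$, with $\operatorname{Orth}(0)=0$. Fix $0\le\mu_1\le\mu_2<1$ with $\mu_2>0$, a learning rate $\eta>0$ and a stabilizer $\epsilon>0$. The moments start at zero and follow
$$M_t=\mu_1M_{t-1}+(1-\mu_1)G_t,\qquad v_{t,j}=\mu_2v_{t-1,j}+(1-\mu_2)\|G_t^j\|^2,\qquad v_t=\sum_jv_{t,j}.$$
Hats denote bias correction: $M_t$ is divided by $1-\mu_1^t$, and second moments by $1-\mu_2^t$. With $\epsilon_t=\epsilon/\sqrt{1-\mu_2^t}$, the ratios are
$$\alpha_t=\frac{\|\hat M_t\|_F}{\sqrt{\hat v_t}+\epsilon_t},\qquad d_{t,j}=\frac{\|\hat M_t^j\|}{\sqrt{\hat v_{t,j}}+\epsilon_t},\qquad \bar d_t=\frac1n\sum_jd_{t,j}.$$
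Each method updates
$$\Theta_t=\Theta_{t-1}-\eta O_tD_t,\qquad O_t=\operatorname{Orth}(M_t),$$
with a diagonal matrix $D_t$:

- **NAMO:** $D_t=\alpha_tI$.
- **NAMO-D**, for $c\in(0,1]$: $[D_t]_{jj}=\min\{\max\{d_{t,j},c\bar d_t\},\bar d_t/c\}$.
- **NAMO-F**, for $c\in[0,1]$: $[D_t]_{jj}=\max\{d_{t,j},\,c^2\max_id_{t,i}\}$.

The first two are Algorithms 1 and 2 of Zhang, Liu and Schaeffer (2026). We introduce the third, a floored variant. At $c=0$ it is NAMO-D with the clamp removed. Write $d_{t,\min}$ and $d_{t,\max}$ for the extreme diagonal entries of $D_t$. Both diagonal rules guarantee $d_{t,\min}\ge c^2d_{t,\max}$.

Put $\beta=\sqrt{\mu_2}$ and $\nu=\sqrt{1-\mu_2}$. The constants $C,C_i$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\mu_1$ and $\mu_2$.

For an accuracy $\delta>0$, let $N=L\Delta/\delta^2$. The complexity of a method with exact gradients is
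$$\mathcal T(\eta,\epsilon)=\sup_{\mathcal L}\ \inf\{t\ge0:\|\nabla\mathcal L(\Theta_t)\|_*\le\delta\},$$
where the supremum is over losses satisfying Assumption 1.

## 3 Convergence Analysis

The corrected moments are convex combinations with weights $w_{i,t,s}=(1-\mu_i)\mu_i^{t-s}/(1-\mu_i^t)$, for $i=1,2$ and $1\le s\le t$. These satisfy
$$(1-\mu_i)\mu_i^{t-s}\le w_{i,t,s}\le\mu_i^{t-s}.\tag{1}$$
In particular $w_{1,t,s}\le w_{2,t,s}/\nu^2$. As in Zhang, Liu and Schaeffer (2026), Jensen's inequality then bounds $\alpha_t$, every $d_{t,j}$, and $d_{t,\max}$ by $1/\nu$.

Define the share of column $j$ in the nuclear norm by
$$\pi_j(M)=\langle M^j,\operatorname{Orth}(M)^j\rangle=[(M^TM)^{1/2}]_{jj}.$$
The shares are nonnegative and sum to $\|M\|_*$. Set
$$A_t=\langle\hat M_t,O_tD_t\rangle=\sum_j[D_t]_{jj}\,\pi_j(\hat M_t),\qquad E_t=\hat M_t-g_t.$$
Integrating the smoothness inequality along one step gives
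$$\mathcal L(\Theta_t)\le\mathcal L(\Theta_{t-1})-\eta A_t+\eta d_{t,\max}\|E_t\|_*+\tfrac L2\eta^2d_{t,\max}^2.\tag{2}$$

### 3.1 Analysis of NAMO and NAMO-F

Call a diagonal rule *dominating* if $d_{t,j}\le[D_t]_{jj}\le1/\nu$ for all $t,j$. NAMO-F is dominating for every $c\in[0,1]$. So is NAMO-D once its upper clamp is deleted. Our first result needs no bound on the condition number of $D_t$.

**Theorem 3 (No clamp is needed, stochastic case).** *Suppose Assumptions 1–2 hold. For NAMO and for every dominating rule, all $\eta,\epsilon>0$ and all $T\ge C\ell$ satisfy*
$$\frac1T\sum_{t=1}^T\mathbb E\|g_t\|_*\lesssim\ell\left(\frac{\Delta}{\eta T}+L\eta+\sigma\sqrt{\frac rb}\right)+\sqrt{rn}\,\epsilon.$$

**Proof sketch.** Divide time into windows of length $\mathcal O(\ell)$. Columns whose ratios stay small throughout a window have a negligible total share at its end (Lemma 7). Each remaining column has a large ratio at some time in the window. Lemma 8 combines the shares from these different times. This bounds the sum of the gradient norms by $\sum_tA_t$ and the variation of the gradients (Lemma 9). Inequality (2) and the assumptions control both quantities. See Appendix B. ∎

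Take $\eta=\sqrt{\Delta/(LT)}$ and a small stabilizer. Accuracy $\delta$ is then reached with $T\asymp\ell^2N$ and $b\asymp1+\ell^2r\sigma^2/\delta^2$. Up to logarithms, this is Muon's sample bound $\mathcal O(N+rN\sigma^2/\delta^2)$.

The next theorem determines the exact power of the logarithm for exact gradients.

**Theorem 4 (NAMO and NAMO-F, deterministic case).** *Let $N\ge C$. Put $\Gamma=\ell$ for NAMO. For NAMO-F put $\Gamma=\ell\min\{\ell,c^{-2}\}$, so that $\Gamma=\ell^2$ at $c=0$.*

1. *There is an $\eta$ such that $\mathcal T(\eta,\epsilon)\lesssim\Gamma N$ for every $\epsilon\le\delta/(C\sqrt{rn})$.*
2. *For all $\eta,\epsilon>0$, we have $\mathcal T(\eta,\epsilon)\gtrsim\Gamma N$.*

**Proof sketch.** Theorem 3 gives the bound $\ell^2N$. A bounded condition number permits $\eta\asymp c^2\delta/L$, which gives $\ell c^{-2}N$ (Appendix C, Step 1).

For the lower bound, constant gradients exclude extreme values of $\eta$ and $\epsilon$ (Steps 2–3). We then add a small rank-one spike to a gradient with a flat spectrum, with a period of order $\ell$. The second moment remembers each spike, and the average step shrinks by a factor of order $\ell$ (Step 4). For NAMO-F, one further column can keep moving at full speed. Curvature along that column cancels the progress of the others unless $\eta\lesssim(c^2+1/\ell)\delta/L$ (Step 5). ∎

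### 3.2 Analysis of NAMO-D

The upper clamp $\bar d_t/c$ can lower a ratio, so Theorem 3 does not cover NAMO-D in general. Its dependence on the width is given by
$$\omega(\epsilon)=\frac{n(\delta+\epsilon)}{\delta+\sqrt n\,\epsilon}\in[\sqrt n,n].$$

**Theorem 5 (NAMO-D, deterministic case).** *Let $N\ge128$. For all $m,n\ge1$, $c\in(0,1]$ and $\epsilon>0$,*
$$\frac{\nu c}{448}\,\omega(\epsilon)N\ \le\ \inf_{\eta>0}\mathcal T(\eta,\epsilon)\ \lesssim\ c^{-4}\omega(\epsilon)N.$$
*The lower bound uses rank-one gradients, so it also holds when stationarity is measured in the Frobenius norm.*

**Proof sketch.** A gradient spread evenly over the columns leaves the clamp inactive and limits the learning rate (Appendix D, Step 1). A gradient supported on one column has $\bar d_t=d_{t,1}/n$, so its multiplier is at most $d_{t,1}/(cn)$ (Step 2). The same learning rate must serve both cases. For the upper bound, the inequalities $\|M\|_*\le\sum_j\|M^j\|\le\sqrt n\|M\|_*$ show that these cases are extremal (Step 3). ∎

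For fixed $c$, the complexity therefore has order $nN$ when $\epsilon\le\delta/\sqrt n$, and order $\sqrt nN$ when $\epsilon\ge\delta$. NAMO-F with the same $c$ has complexity of order $\ell N$.

Theorem 5 contradicts the width-independent estimate in Appendix D of Zhang, Liu and Schaeffer (2026). The first inequality of their Step 5 bounds $d_{t,\max}$ from below as though it were $\max_jd_{t,j}$. After clamping, the valid bound is
$$d_{t,\max}\ge\frac{\max_jd_{t,j}}{\max\{1,cn\}}.$$
Inserting this factor preserves their rate in $T$ at fixed $n$.

## 4 Conclusions and Future Work

Adam-type ratios preserve Muon's worst-case complexity up to one logarithm when shared by the whole matrix, and up to two when assigned to individual neurons. Clamping toward the mean costs a power of the width, because inactive columns slow down active ones. A floor tied to the largest ratio removes this effect and keeps the same conditioning guarantee.

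These are worst-case results for constant learning rates and exact orthogonalization, without weight decay. We have not optimized the dependence on the momentum coefficients or tested NAMO-F in training. The sharp power of $c$ in Theorem 5 remains open, as does the necessity of the logarithm in the noise term of Theorem 3.

## Appendix A. Useful Lemmata

Lemmas 6–9 hold for arbitrary matrix sequences. For a sequence $X_1,\dots,X_T$, write $\mathrm{TV}(X)=\sum_{t=2}^T\|X_t-X_{t-1}\|_*$. Sums over $t$ run from $1$ to $T$ unless stated otherwise.

**Lemma 6.** *We have*
$$\sum_t\|\hat M_t-G_t\|_*+\mathrm{TV}(\hat M)\lesssim\mathrm{TV}(G),\qquad\sum_t\sqrt{v_t}\le\frac1{1-\beta}\sum_t\|G_t\|_*.$$

*Proof.* Telescoping the differences $G_s-G_t$ and using (1) gives
$$\|\hat M_t-G_t\|_*\le\sum_{s=2}^t\frac{\mu_1^{t-s+1}}{1-\mu_1}\|G_s-G_{s-1}\|_*.$$
Sum over $t$, and use $\mathrm{TV}(\hat M)\le\mathrm{TV}(G)+2\sum_t\|\hat M_t-G_t\|_*$. For the second claim, sum the inequality $\sqrt{v_t}\le\sum_{s\le t}\beta^{t-s}\|G_s\|_*$. ∎

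The next lemma shows that a persistently small ratio forces decay. Put
$$\gamma=\frac{1-\beta}4,\qquad\theta=(1-\mu_1)\gamma,\qquad\rho=\frac{1-3\gamma}{1-\gamma}\in(0,1).$$

**Lemma 7.** *Let $t_0,k\ge1$. If $d_{s,j}<\theta$ for all $t_0\le s\le t_0+k$, then*
$$\|\hat M^j_{t_0+k}\|\le\tfrac14\left(\rho^k\sqrt{v_{t_0,j}}+2\epsilon\right).$$
*The same statement holds with $\alpha_s$, $\|\hat M_{t_0+k}\|_F$ and $v_{t_0}$.*

*Proof.* Let $u_s=\sqrt{v_{s,j}}$. Throughout the window, the hypothesis gives
$$\nu\|M_s^j\|\le\nu\|\hat M_s^j\|\le\theta(u_s+\epsilon).\tag{3}$$
Since $(1-\mu_1)G_s=M_s-\mu_1M_{s-1}$, for $t_0<s\le t_0+k$ we obtain
$$u_s\le\beta u_{s-1}+\nu\|G_s^j\|\le\beta u_{s-1}+\gamma(u_s+u_{s-1}+2\epsilon).$$
This rearranges to $u_s\le\rho u_{s-1}+(1-\rho)\epsilon$. Hence $u_{t_0+k}\le\rho^ku_{t_0}+\epsilon$. Now apply (3) and $\theta/\nu\le1/4$. For $\alpha_s$, regard the vectorized matrix as a single column. ∎

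The following inequality lets each column be evaluated at a different time.

**Lemma 8.** *For any $X_0,\dots,X_k\in\mathbb R^{m\times n}$,*
$$\max_{0\le s\le k}\|X_s\|_*\le\frac32\sum_{j=1}^n\min_{0\le s\le k}\pi_j(X_s)+4\sum_{s=1}^k\|X_s-X_{s-1}\|_*.$$

*Proof.* For $W=\operatorname{diag}(w)$ with $w\in[1,4]^n$, define
$$\Phi(X,W)=\|XW^{1/2}\|_*=\operatorname{Tr}(XWX^T)^{1/2}.$$
This function is 2-Lipschitz in $X$ for the nuclear norm.

On the range of $X$ we have $XWX^T\succeq XX^T\succ0$. The map $Y\mapsto Y^{-1/2}$ reverses the order on positive definite matrices (Bhatia, 1997, Chapter V). Taking inverses on that range, we get
$$\frac{\partial\Phi}{\partial w_j}=\tfrac12(X^j)^T(XWX^T)^{-1/2}X^j\le\tfrac12(X^j)^T(XX^T)^{-1/2}X^j=\tfrac12\pi_j(X).\tag{4}$$

Let $s(j)$ minimize $\pi_j(X_s)$. Define $W_s$ by $w_j=4$ if $s(j)\le s$, and $w_j=1$ otherwise. Then $W_{-1}=I$ and $W_k=4I$. Write $S=\sum_{s=1}^k\|X_s-X_{s-1}\|_*$. By (4) and the Lipschitz bound,
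$$\begin{aligned}2\|X_k\|_*-\|X_0\|_*&=\sum_{s=0}^k\big[\Phi(X_s,W_s)-\Phi(X_s,W_{s-1})\big]+\sum_{s=1}^k\big[\Phi(X_s,W_{s-1})-\Phi(X_{s-1},W_{s-1})\big]\\&\le\frac32\sum_j\pi_j(X_{s(j)})+2S.\end{aligned}$$
For every $s$, the left side is at least
$$\|X_s\|_*-2\|X_k-X_s\|_*-\|X_s-X_0\|_*\ge\|X_s\|_*-2S.\qquad∎$$

Let $k\ge1$ be the least integer with $(k+1)\sqrt r\,\rho^k\le1-\beta$. Then $k\lesssim\ell$.

**Lemma 9.** *For NAMO or any dominating rule, and any $T>k$,*
$$\sum_t\|G_t\|_*\lesssim\ell\sum_tA_t+\ell\,\mathrm{TV}(G)+T\sqrt{rn}\,\epsilon.$$

*Proof.* Fix a window $\mathcal I=\{t_0,\dots,t_0+k\}$, and let $S_{\mathcal I}$ be the variation of $\hat M$ within it. We claim that
$$\max_{t\in\mathcal I}\|\hat M_t\|_*\le\frac3{2\theta}\sum_{s\in\mathcal I}A_s+\frac38\sqrt r\,\rho^k\sqrt{v_{t_0}}+\sqrt{rn}\,\epsilon+4S_{\mathcal I}.\tag{5}$$

Consider a dominating rule. The columns with $d_{s,j}\ge\theta$ for some $s\in\mathcal I$ contribute at most $\theta^{-1}\sum_{s\in\mathcal I}A_s$ to $\sum_j\min_{s\in\mathcal I}\pi_j(\hat M_s)$. For the other columns, evaluate the share at time $t_0+k$. By Lemma 7, Cauchy–Schwarz and $\|O_{t_0+k}\|_F\le\sqrt r$, they contribute at most
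$$\frac14\sum_j\left(\rho^k\sqrt{v_{t_0,j}}+2\epsilon\right)\|O^j_{t_0+k}\|\le\frac{\sqrt r}4\left(\rho^k\sqrt{v_{t_0}}+2\sqrt n\,\epsilon\right).$$
Lemma 8 now gives (5).

For NAMO, if $\alpha_s\ge\theta$ for some $s\in\mathcal I$, then $\|\hat M_s\|_*\le A_s/\theta$. Otherwise Lemma 7 gives $\|\hat M_{t_0+k}\|_*\le\frac{\sqrt r}4(\rho^k\sqrt{v_{t_0}}+2\epsilon)$. Adding $S_{\mathcal I}$ proves (5) in both cases.

Cover $\{1,\dots,T\}$ by such windows, contained in it and with distinct left endpoints, so that each time lies in at most two windows. Multiply (5) by $k+1$ and sum over the windows. The choice of $k$ and Lemma 6 yield
$$\sum_t\|\hat M_t\|_*\le\frac38\sum_t\|G_t\|_*+C\Big(\ell\sum_tA_t+\ell\,\mathrm{TV}(G)+T\sqrt{rn}\,\epsilon\Big).$$
Use Lemma 6 to replace $\hat M_t$ by $G_t$ on the left, and absorb the first term on the right. ∎

When $D_t$ is well conditioned, the errors in (2) can be absorbed at every step.

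**Lemma 10.** *Suppose Assumption 1 holds and gradients are exact. Let $c\in(0,1]$ and $\kappa=c^2(1-\beta)^2/12$. Suppose that for $1\le t\le T$,*
$$\|g_t\|_*>\delta,\qquad d_{t,\min}\ge c^2d_{t,\max},\qquad L\eta d_{t,\max}\le\kappa\max\{\delta,\|\hat M_t\|_*\}.$$
*Then $\|\hat M_t\|_*\ge\|g_t\|_*/2$ and $\hat v_t\le\|g_t\|_*^2/(1-\beta)$ for these $t$. Moreover,*
$$\frac\delta2\sum_td_{t,\min}\le\sum_tA_t\le\frac{2\Delta}\eta.$$

*Proof.* We show by induction that $\|E_t\|_*\le c^2\|g_t\|_*/6$. We have $E_1=0$. If the claim holds for all $s<t$, then
$$\|g_{s+1}-g_s\|_*\le L\eta d_{s,\max}\le2\kappa\|g_s\|_*\qquad(s<t).$$
With $\lambda=(1-2\kappa)^{-1}$, it follows that
$$\|g_{t-i}\|_*\le\lambda^i\|g_t\|_*,\qquad\|g_{t-i}-g_t\|_*\le2\kappa i\lambda^i\|g_t\|_*.$$
Since $(1-2\kappa)^2\ge\beta$, we have $\mu_1\lambda\le\mu_2\lambda^2\le\beta$. Thus (1) gives
$$\|E_t\|_*\le2\kappa\|g_t\|_*\sum_{i\ge0}i\beta^i\le\frac{c^2}6\|g_t\|_*,\qquad\hat v_t\le\frac{\|g_t\|_*^2}{1-\beta}.$$
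This closes the induction. It also gives $\|\hat M_t\|_*\ge\|g_t\|_*/2$, and hence $A_t\ge d_{t,\min}\|g_t\|_*/2$. Finally,
$$d_{t,\max}\|E_t\|_*+\tfrac L2\eta d_{t,\max}^2\le\left(\tfrac{c^2}6+\kappa\right)d_{t,\max}\|g_t\|_*\le\tfrac14d_{t,\min}\|g_t\|_*\le\tfrac12A_t.$$
Summing (2) completes the proof. ∎

The remaining lemmas turn prescribed gradient sequences into losses.

**Lemma 11.** *Let $0=x_0>x_1>\cdots$ have gaps at least $s>0$, and let $q,y_1,y_2,\dots\in[0,B]$. There is $h\in C^1(\mathbb R)$ with $h(x_t)=q|x_t|$ and $h'(x_t)=y_{t+1}$ for all $t\ge0$. It satisfies $|h'|\le4B$, and $h'$ is $(14B/s)$-Lipschitz.*

*Proof.* Set $h(0)=0$, and $h'=y_1$ on $[0,\infty)$. For $x=(1-u)x_{t-1}+ux_t$ with $u\in[0,1]$, set
$$h'(x)=(1-u)y_t+uy_{t+1}-6u(1-u)\left(q+\frac{y_t+y_{t+1}}2\right).$$
The mean of this expression over $u$ is $-q$, which gives the stated values of $h$. Its absolute value is at most $4B$. Its derivative in $u$ has absolute value at most $14B$. ∎

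**Lemma 12.** *Let $F$ be $(L/2)$-smooth, with $F(0)=0$ and $\sup\|\nabla F\|_*^2\le L\Delta/2$. Some loss satisfying Assumption 1 has gradient $\nabla F$ at every point where $F\ge-\Delta/2$.*

*Proof.* Take $\mathcal L=\psi\circ F$, where $\psi(0)=0$ and $\psi'(z)=\min\{1,\max\{0,\frac32+\frac z\Delta\}\}$. Then $\inf\psi=-\Delta$. The smoothness constant is at most $L/2+\sup\|\nabla F\|_*^2/\Delta\le L$. ∎

We use these lemmas as follows. We feed a prescribed sequence $(G_t)$ to a method and record its iterates. We then construct $F$ with $\nabla F(\Theta_{t-1})=G_t$. By induction, the method run on the loss of Lemma 12 reproduces these iterates and gradients for as long as $F(\Theta_t)\ge-\Delta/2$.

**Lemma 13.** *Let $N\ge128$ and $\|H\|_*=1$. Feed $G_t\equiv2\delta H$ to a method, and put $s_t=\langle H,\Theta_{t-1}-\Theta_t\rangle$.*

*(a) If $s>0$ and $s_t\le s$ for all $t$, then $\mathcal T(\eta,\epsilon)\ge\Delta/(4\delta s)$.*

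*(b) If $s_t\ge56\delta/L$ for all $t$, then $\mathcal T(\eta,\epsilon)=\infty$.*

*Proof.* For (a), take $F=2\delta\langle H,\cdot\rangle$. Then $F(\Theta_t)\ge-\Delta/2$ for $t\le\Delta/(4\delta s)$.

For (b), apply Lemma 11 with $x_t=\langle H,\Theta_t\rangle$, $y_t=2\delta$ and $q=0$. The function $F=h(\langle H,\cdot\rangle)$ is $(L/2)$-smooth, satisfies $\|\nabla F\|_*\le8\delta$, and vanishes at every iterate. Lemma 12 applies in both cases. ∎

## Appendix B. Proof of Theorem 3

**Step 1: Variation of the inputs.** Let $\Xi=\sum_t\|G_t-g_t\|_*$. Each step has spectral norm at most $\eta/\nu$, so
$$\mathrm{TV}(G)\le L\eta T/\nu+2\Xi.$$
Lemma 6 then gives $\sum_t\|E_t\|_*\lesssim L\eta T+\Xi$.

**Step 2: Summing the descent inequality.** By (2) and $d_{t,\max}\le1/\nu$,
$$\sum_tA_t\lesssim\Delta/\eta+L\eta T+\Xi.$$

**Step 3: The rate.** For $T\ge C\ell>k$, Lemma 9 gives, on every sample path,
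$$\sum_t\|g_t\|_*\le\Xi+\sum_t\|G_t\|_*\lesssim\ell\left(\Delta/\eta+L\eta T+\Xi\right)+T\sqrt{rn}\,\epsilon.$$
Assumption 2 implies $\mathbb E\,\Xi\le T\sigma\sqrt{r/b}$. Take expectations and divide by $T$. ∎

## Appendix C. Proof of Theorem 4

**Step 1: The upper bounds.** Suppose $\|g_t\|_*>\delta$ for $1\le t\le T$. We may assume $T\ge C\ell$. The hypothesis on $\epsilon$ lets us absorb the stabilizer terms in Theorem 3 and Lemma 9.

Theorem 3 with $\sigma=0$ and $\eta=\delta/(C\ell L)$ gives $T\lesssim\ell^2N$.

For $c>0$ we may instead take $\eta=\nu\kappa\delta/L$, with $\kappa$ as in Lemma 10. For NAMO use $c=1$. Lemma 10 applies and gives
$$\mathrm{TV}(g)\le L\eta c^{-2}\sum_td_{t,\min}\le\sum_tA_t\le2\Delta/\eta.$$
Lemma 9 yields $T\delta\lesssim\ell\Delta/\eta$, that is, $T\lesssim\ell c^{-2}N$. Choosing the better learning rate proves part 1.

**Step 2: Excluding large learning rates.** For part 2, fix $\eta,\epsilon$ and assume that $\mathcal T=\mathcal T(\eta,\epsilon)$ is finite. Apply Lemma 13 with $H=e_1e_1^T$. Both methods give
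$$\frac{\nu\eta\delta}{\delta+\epsilon}\le s_t=\frac{2\eta\delta}{2\delta+\epsilon_t}\le\frac{2\eta\delta}{\delta+\epsilon}.$$
Part (b) forces
$$\eta\le C_1(\delta+\epsilon)/L,\qquad C_1=56/\nu.\tag{6}$$
Part (a) then gives $\mathcal T\ge N/(8C_1)$. This proves the claim for bounded $r$. From now on, $r$ exceeds a sufficiently large constant depending on $\mu_1,\mu_2$.

**Step 3: Excluding large stabilizers and small learning rates.** Set
$$p=r-1,\qquad R=p^{1/8},\qquad a=2\delta/p,\qquad B=Ra\sqrt p=2\delta R^{-3}.$$
Let $J,P\in\mathbb R^{m\times n}$ be supported on the leading $p\times p$ block, where they equal $I_p$ and $\mathbf 1\mathbf 1^T/p$. Thus $\|P\|_*=\langle P,J\rangle=1$.

Put $\epsilon'=\epsilon/\sqrt p$ for NAMO and $\epsilon'=\epsilon$ for NAMO-F. For inputs in the span of $J$ and $P$, the first $p$ columns have equal norms. Both methods multiply these columns by their common column ratio, computed with stabilizer $\epsilon'$.

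For $H=J/p$ in Lemma 13, we therefore have $s_t\le\eta\min\{1,a/\epsilon'\}$. If $\epsilon'\ge Ra$, then (6) and $\epsilon\le\sqrt p\,\epsilon'$ give
$$s_t\le\frac{C_1}L\left(\frac\delta R+a\sqrt p\right)\le\frac{3C_1\delta}{LR}.$$
If $\eta\le\delta/(LR)$, then $s_t\le\delta/(LR)$. In either case $\mathcal T\gtrsim RN\gtrsim\ell^2N$, and we are done.

Otherwise $\epsilon\le B\le2\delta$. Using (6), we may assume
$$\epsilon'\le Ra,\qquad\frac\delta{LR}\le\eta\le\frac{3C_1\delta}L.\tag{7}$$

**Step 4: Small spikes cost one logarithm.** Let $K=\lceil\ln R/\ln(1/\beta)\rceil$. Then $K\asymp\ell$ and $\beta^{K-1}\ge1/R$. Prescribe
$$G_t=aJ+y_tP,\qquad y_t=\begin{cases}B,&K\text{ divides }t-1,\\0,&\text{otherwise.}\end{cases}$$
Each $G_t$ has nuclear norm at least $2\delta$. The leading block of $M_t$ is positive definite, so $O_t=J$.

Let $i\in\{0,\dots,K-1\}$ be the time since the latest spike. For $y\ge0$, a nonzero column of $aJ+yP$ has norm between $\max\{a,y/\sqrt p\}$ and $a+y/\sqrt p$. By (1), for $j\le p$,
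$$a\le\|\hat M_t^j\|\le a+\frac{Ra\mu_1^i}{1-\mu_1},\qquad\nu\beta^iRa\le\sqrt{\hat v_{t,j}}\le2Ra.$$
Denote the common ratio by $\phi_t$. Using (7) and $\mu_1\le\beta^2$, we obtain
$$\frac\nu{3R}\le\phi_t\le\frac1\nu\left(\frac{\beta^{-i}}R+\frac{\beta^i}{1-\mu_1}\right)\le\frac{\beta^{K-1-i}+\beta^i}{\nu(1-\mu_1)}.$$
Summing over periods gives
$$\sum_{s=1}^t\phi_s\le C_2\left(1+\frac tK\right),\qquad C_2=\frac2{\nu(1-\mu_1)(1-\beta)}.\tag{8}$$

The iterates are $\Theta_t=x_tJ$, where $x_t=-\eta\sum_{s\le t}\phi_s$. By (7), their gaps are at least $\nu\delta/(3LR^2)$. Apply Lemma 11 with the slopes $y_t$ and $q=0$. The resulting $h'$ has Lipschitz constant at most
$$\frac{42BLR^2}{\nu\delta}=\frac{84L}{\nu R}\le\frac L4.$$
Define
$$F(\Theta)=a\langle J,\Theta\rangle+h(\langle P,\Theta\rangle).$$
Then $\nabla F(\Theta_{t-1})=G_t$ and $\sup\|\nabla F\|_*\le10\delta$. Lemma 12 applies because $N\ge C$. By (8),
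$$F(\Theta_t)=2\delta x_t\ge-2C_2\delta\eta(1+t/K).$$
For $N\ge24C_1C_2$, (7) gives $2C_2\delta\eta\le\Delta/4$. Therefore
$$\mathcal T\ge\frac{K\Delta}{8C_2\delta\eta}.\tag{9}$$
Together with (7), this proves $\mathcal T\gtrsim\ell N$ and settles NAMO.

**Step 5: A fast column restricts the learning rate.** For NAMO-F, put
$$Z=e_re_r^T,\qquad\chi=c^2+1/K,\qquad q=4C_2\chi\delta/\nu.$$
For large $r$ we have $Ra=2\delta R^{-7}\le\delta/K\le q$. Suppose, for a contradiction, that $\eta\ge112q/(\nu L)$. Prescribe
$$G_t=aJ+y_tP+RaZ.$$
Now $O_t=J+Z$, and the iterates have the form $\Theta_t=x_tJ+z_tZ$.

The raw ratio of column $r$ is $Ra/(Ra+\epsilon_t)\in[\nu/2,1]$. The first $p$ raw ratios are still $\phi_t$, so their multipliers lie in $[\phi_t,\phi_t+c^2]$. Hence the gaps of $(x_t)$ satisfy the same lower bound as in Step 4, and
$$|x_t|\le C_2\eta(1+\chi t),\qquad z_{t-1}-z_t\ge\nu\eta/2.$$

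Construct $h$ for this sequence $(x_t)$ as in Step 4. Apply Lemma 11 also to $(z_t)$, with constant slopes $Ra$ and the above $q$. Call the result $\tilde h$. Its derivative has Lipschitz constant at most $28q/(\nu\eta)\le L/4$. Define
$$F(\Theta)=a\langle J,\Theta\rangle+h(\langle P,\Theta\rangle)+\tilde h(\langle Z,\Theta\rangle).$$
This function is $(L/2)$-smooth and has the prescribed gradients. It satisfies $\sup\|\nabla F\|_*\le10\delta+4q\lesssim\delta$, so Lemma 12 applies for $N\ge C$. For every $t$,
$$F(\Theta_t)=2\delta x_t+q|z_t|\ge-2C_2\delta\eta(1+\chi t)+2C_2\chi\delta\eta t\ge-\Delta/4.$$
The method therefore sees gradients of nuclear norm at least $2\delta$ forever. This contradicts $\mathcal T<\infty$.

It follows that $\eta\lesssim\chi\delta/L$. Substituting into (9) gives
$$\mathcal T\gtrsim\frac{KN}{c^2+1/K}\asymp\ell\min\{\ell,c^{-2}\}N.\qquad∎$$

## Appendix D. Proof of Theorem 5

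Write $\omega=\omega(\epsilon)$.

**Step 1: A gradient spread over all columns.** Apply Lemma 13 with $H=e_1\mathbf 1^T/\sqrt n$. All ratios are equal, so the clamp is inactive. Since $O_t=H$,
$$s_t=\frac{2\eta\delta}{2\delta+\sqrt n\,\epsilon_t}\ge\frac{\nu\eta\delta}{\delta+\sqrt n\,\epsilon}.$$
By part (b), finite complexity requires $\eta\le56(\delta+\sqrt n\,\epsilon)/(\nu L)$.

**Step 2: A gradient supported on one column.** Now take $H=e_1e_1^T$. Then $\bar d_t=d_{t,1}/n$. For every learning rate allowed by Step 1, the upper clamp gives
$$s_t\le\frac{\eta d_{t,1}}{cn}\le\frac{2\eta\delta}{cn(\delta+\epsilon)}\le\frac{112\delta}{\nu cL\omega}.$$
Part (a) yields $\mathcal T\ge\nu c\omega N/448$. In both constructions every gradient is a multiple of the rank-one matrix $H$, so its Frobenius and nuclear norms agree.

**Step 3: The upper bound.** For any input sequence,
$$d_{t,\max}\le\frac1\nu,\qquad d_{t,\max}\le\frac{\bar d_t}c\le\frac{\sum_j\|\hat M_t^j\|}{cn\epsilon}\le\frac{\|\hat M_t\|_*}{c\sqrt n\,\epsilon}.$$
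Consequently,
$$(\delta+\sqrt n\,\epsilon)\,d_{t,\max}\le\frac2{c\nu}\max\{\delta,\|\hat M_t\|_*\}.$$
Choose $\eta=c\nu\kappa(\delta+\sqrt n\,\epsilon)/(2L)$, with $\kappa$ as in Lemma 10. If $\|g_t\|_*>\delta$ for $1\le t\le T$, that lemma applies. Since $\sum_j\|\hat M_t^j\|\ge\|\hat M_t\|_*$, it gives
$$d_{t,\min}\ge c\bar d_t\ge\frac cn\cdot\frac{\|\hat M_t\|_*}{\sqrt{\hat v_t}+\epsilon/\nu}\gtrsim\frac cn\cdot\frac{\|g_t\|_*}{\|g_t\|_*+\epsilon}\ge\frac{c\delta}{n(\delta+\epsilon)}.$$
The same lemma gives $\sum_td_{t,\min}\le4\Delta/(\eta\delta)$. Hence
$$T\lesssim\frac{n(\delta+\epsilon)\Delta}{c\eta\delta^2}\asymp c^{-4}\omega N.\qquad∎$$
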